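# Constant-Time Query Evaluation with PRAMs, One Digit at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keppeler, Schwentick and Spinrath showed that fixed semijoin algebra queries, acyclic conjunctive queries and join queries can be evaluated in constant time on an Arbitrary CRCW PRAM with work $O(T^{1+\varepsilon})$. Here $T$ is the classical sequential bound for the class, and the data values are numbers of polynomial size or the relations are suitably sorted. This article gives a simpler proof, with the same bounds on work, space and output length. Answers to conjunctive queries are built in constantly many rounds, each of which appends one digit in all possible ways, tests the candidates and compacts the survivors. Prefix sums, padded sorting and processor allocation are not needed. The compaction need not preserve order, which allows a short direct proof without Ajtai's approximate counting theorem. Apart from textbook facts, only the AGM inequality is used without proof.

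## 1 Introduction

A CRCW PRAM with polynomially many processors can evaluate any fixed relational algebra query in constant time. Keppeler, Schwentick and Spinrath [KSS26] asked how small the polynomial can be. For several important query classes they came within an arbitrarily small power of the classical sequential bounds.

Much of their proof deals with skew. Different tuples have different numbers of join partners and therefore need different numbers of processors. So relations are sorted into groups, each group is compacted separately, and processors are scheduled according to the group sizes. These steps rely on the approximate prefix sums of Goldberg and Zwick [GZ95], which in turn rely on Ajtai's approximate counting theorem [Ajt93].

We observe that skew can be ignored once values are split into digits.

**Example 1.1.** Consider $R(x,y)\Join S(y,z)\Join T(x,z)$, where each relation has $N$ tuples and all values are below $N$. Write each value with ten digits in base $b=\lceil N^{1/10}\rceil$, so that an answer is a string of thirty digits. Call a partial string *consistent* if each of the three relations has a tuple that agrees with it. By the AGM inequality, at most $N^{3/2}$ strings of each length are consistent.

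The algorithm has thirty rounds. In each round, every surviving string gets $b$ processors, one for each possible next digit, and the consistent extensions are compacted. Some of these processors find nothing, but no round tests more than $O(N^{3/2}b)$ candidates. ∎

With different tests, this loop yields all the bounds for conjunctive and join queries below. We write $\mathsf{IN}$ for the maximal length of an input array, $\mathsf{OUT}$ for $\max(1,|q(D)|)$, and $\mathsf{agm}$ for the AGM bound. The remaining notions are recalled in Sections 2 and 3.

**Theorem 1.2** ([KSS26, Theorems 6.2 and 6.5–6.7, Corollaries 6.8, 7.4 and 7.6]). *Fix a schema, a query $q$ and constants $\varepsilon,\lambda>0$. In the dictionary setting, an Arbitrary CRCW PRAM can compute $q(D)$ in constant time*

- **(a)** *with work $O(\mathsf{IN})$ and space $O(\mathsf{IN}^{1+\varepsilon})$, if $q$ is a semijoin algebra query;*
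- **(b)** *with work and space $O((\mathsf{IN}^{\mathsf{ghw}(q)}\cdot\mathsf{OUT})^{1+\varepsilon})$, if $q$ is a conjunctive query;*
- **(c)** *with work and space $O((\mathsf{IN}^{\mathsf{fghw}(q)}+\mathsf{OUT})^{1+\varepsilon})$, if $q$ is a conjunctive query;*
- **(d)** *with work and space $O((\mathsf{agm}+\mathsf{IN})^{1+\varepsilon})$, if $q$ is a join query.*

*The output array has no duplicates. It has length $O(\mathsf{IN})$ in (a) and is $\lambda$-compact in (b)–(d). Moreover,*

- **(e)** *statements (a)–(d) hold in the general setting with additional work and space $O(\mathsf{IN}^2)$, and in the attribute-wise ordered setting with additional work and space $O(\mathsf{IN}^{1+\varepsilon})$;*
- **(f)** *statement (d) holds in the ordered setting, if all input arrays are sorted lexicographically according to one common order of the attributes.*

Acyclic queries have $\mathsf{ghw}(q)=1$, and free-connex acyclic queries have $\mathsf{fghw}(q)=1$.

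**Outline.** Sections 2 and 3 fix the machine model and the representation of databases. Section 4 presents three array operations. Section 5 proves (a)–(d), and Section 6 proves (e) and (f). The appendix gives the compaction algorithm.

**Related work.** Branching on single bits is known from sequential worst-case optimal joins. The closest works are those of Fekete, Franks, Jordan and Scholz [FFJS19] and of Capelli, Irwin and Salvati [CIS25], both instances of Generic Join [NRR13]. Our algorithm for (d) is a breadth-first version of theirs with large digits, and its counting argument comes from [CIS25]. The contribution of this article is to show that this idea replaces the sorting and scheduling machinery of [KSS26] throughout, even when values can only be compared, and to prove the one remaining primitive directly.

The treatment of tree decompositions is classical [Yan81, BG81, GLS02, BDG07], and testing partial answers by Boolean queries is a standard device in enumeration. Lemma 4.1 uses the naming technique of [KMR72], as do the array hash tables of [KSS26]. The multiway search of Lemma 4.2 and the short arguments for (a) and (e) essentially follow [KSS26]. They are included for completeness. The sources for the compaction algorithm are discussed in the appendix.

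## 2 Constant-Time CRCW PRAM Algorithms

We use the model of [KSS26]. Words have logarithmically many bits, and arithmetic (including division) and bit operations take one step. If several processors write to the same location, an arbitrary one succeeds. The number of processors active in a step may depend on earlier results. *Work* is the total number of steps of active processors, and *space* is the largest address used. All algorithms in this article run in constant time.

The conjunction or disjunction of $n$ bits takes work $O(n)$. The minimum or maximum of $n$ numbers takes work $O(n^2)$, by comparing all pairs. To run many calls that each need at most $W$ processors and memory cells, we give call $i$ the $i$-th segment of $W$ processors and cells. We use no other kind of scheduling.

Let $[n]=\{0,\dots,n-1\}$. Each cell of an array is empty or holds a record of constantly many words. An array *lists* a set if its non-empty cells contain exactly the elements of that set, once each. An array with $k$ non-empty cells is *$\lambda$-compact* if its length is at most $(1+\lambda)k$.

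**Proposition 2.1.** *For all constants $\delta,\lambda>0$, the records in an array of length $n$ can be moved into a $\lambda$-compact array, in some order, with work and space $O(n^{1+\delta})$.*

This is a weak form of a result of [GZ95]. We prove it from scratch in Appendix A.

## 3 Databases and their Representation

**Settings.** Each relation of the database $D$ is listed by an input array, and we assume $\mathsf{IN}\ge2$. For compact inputs, as in [KSS26], $\mathsf{IN}$ is proportional to the size of $D$.

- In the *dictionary setting*, values are natural numbers below $\mathsf{IN}^c$, for a constant $c$.
- In the *general setting*, values are accessed through references to their occurrences. They can be output, and tested for equality with each other and with constants of the query.
- In the *ordered setting*, values can also be compared in a linear order.
- The *attribute-wise ordered setting* is the ordered setting in which, for each relation and each of its attributes, some input array lists the relation sorted by that attribute.

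**Queries.** The *semijoin algebra* consists of selection, projection, renaming, union, difference and semijoin. A *conjunctive query* is a conjunction of atoms, projected to its free variables. After a selection and a projection, we may regard each atom as a relation whose attributes are its variables.

A *decomposition of width $\omega\ge1$* of a conjunctive query is a tree with a set $\chi(v)$ of variables, called a bag, at each node $v$, such that

- the variables of each atom lie together in some bag;
- for each variable, the nodes whose bags contain it form a connected set;
- each bag is covered by the variables of at most $\omega$ atoms.

It is *free-connex* if, for some connected set $U$ of nodes, $\bigcup_{u\in U}\chi(u)$ is the set of free variables. The least width of a decomposition is $\mathsf{ghw}(q)$, and the least width of a free-connex one is $\mathsf{fghw}(q)$.

A query is *acyclic* if it has a *join tree*, that is, a decomposition whose nodes are its atoms, with their variables as bags. It is *free-connex acyclic* if it is acyclic and stays so when an atom over the free variables is added. In that case $\mathsf{fghw}(q)=1$. Indeed, let $U$ be a copy of a join tree of $q$ with all bags restricted to the free variables. Take a join tree of the extended query, delete the added atom, and attach each of its former neighbours to its own copy in $U$.

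A *join query* has the form $R_1\Join\dots\Join R_m$. Fix weights $x_i\ge0$ such that, for each attribute, the relations containing it have total weight at least $1$. Put $\mathsf{agm}=\prod_i|R_i|^{x_i}$. We use the AGM inequality in the following form.

**Proposition 3.1** ([AGM13]). *If each $R_i'$ has the same attributes as $R_i$ and $|R_i'|\le|R_i|$, then $|R_1'\Join\dots\Join R_m'|\le\mathsf{agm}$.*

**Digits.** Fix an integer $e\ge4/\varepsilon$ and put
$$\delta=1/e,\qquad b=\lceil\mathsf{IN}^{\delta}\rceil .$$
The number $b$ can be found with $\mathsf{IN}$ processors. In the dictionary setting, we write all values in base $b$ with the same constant number of digits. Once the attributes are ordered, a tuple is thus a string of constant length over $[b]$.

## 4 Algorithms for Basic Array Operations

### 4.1 Lookup and Deduplication

**Lemma 4.1.** *Let $d$ be constant, and let the records in an array of length $n$ be strings from $[b]^d$. With work $O(n)$ and space $O(nb)$, one can remove duplicates and build tables with which a single processor can decide whether a given string is a prefix of a stored string.*

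*Proof.* In round $j=0,\dots,d$, each non-empty cell obtains a *name* for its prefix of length $j$. It writes its own index to a certain location, and the index it reads back is the name. In round $0$, all cells use the same location. In round $j\ge1$, a cell with previous name $r$ and $j$-th digit $a$ uses entry $H_j[r,a]$ of an $n\times b$ table.

By induction, cells use the same location exactly if their prefixes are equal, and the name of a prefix is the index of a cell that has this prefix. To remove duplicates, keep the cells whose last name is their own index.

To look up a string $w$, follow the tables along $w$, and accept if this leads to a cell whose string begins with $w$. Entries out of range cause rejection. Because of the final check, the tables need not be initialised. ∎

### 4.2 Search in Sorted Arrays

The next operation is needed only in Section 6. A predicate on the non-empty cells of an array is *monotone* if, once true, it stays true for all later non-empty cells.

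**Lemma 4.2.** *An array of length at most $\mathsf{IN}$ can be preprocessed with work and space $O(\mathsf{IN}\cdot b^2)$ so that the following holds. The first cell satisfying a given monotone predicate can be found, or its absence detected, with $O(b)$ evaluations of the predicate and further work and space $O(b^2)$.*

*Proof.* View the positions as leaves of a $b$-ary tree of depth $e$. Compute bottom-up, for each node, the last non-empty cell below it, if there is one. A search starts at the root and always moves to the first child whose last non-empty cell satisfies the predicate. ∎

### 4.3 Growing a Set Digit by Digit

**Lemma 4.3.** *Let $d\ge1$ be constant and $M\ge1$. Let $P_0,\dots,P_d$ be sets of at most $M$ records each, with $P_j\subseteq P_{j-1}\times[b]$. Assume that*

- *$P_0$ is listed by a given array of length $O(M)$, and*
- *an element of $P_{j-1}\times[b]$ can be tested for membership in $P_j$ with $W$ processors and $W$ cells of private memory.*

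*Then $P_d$ can be listed $\lambda$-compactly with work and space $O((Mb)^{1+\delta}+MbW)$. The algorithm needs to know $W$, but not $M$.*

*Proof.* Given an array of length $O(M)$ for $P_{j-1}$, write $(w,a)$ to position $ib+a$ of a new array, for each record $w$ at position $i$ and each $a\in[b]$. Test these $O(Mb)$ candidates in parallel, erase those outside $P_j$, and apply Proposition 2.1. The result lists $P_j$ and has length $O(M)$. ∎

If $T\ge\mathsf{IN}$, then $b=O(T^\delta)$. If also $M\le T$ and $MW=O(Tb^3)$, the bound of the lemma is therefore
$$O\big(T^{(1+\delta)^2}+T^{1+4\delta}\big)=O(T^{1+\varepsilon}).\tag{1}$$

## 5 Query Evaluation in the Dictionary Setting

Parts (b), (c), (d) and (f) are applications of Lemma 4.3, with the following parameters.

| Part | Strings that are kept | $M$ | $W$ |
|---|---|---|---|
| (b) | prefixes of answers | $\mathsf{OUT}$ | $O(\mathsf{IN}^{\mathsf{ghw}(q)}\,b)$ |
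| (c) | prefixes of answers | $\mathsf{OUT}$ | $O(1)$ |
| (d) | consistent strings | $\mathsf{agm}$ | $O(1)$ |
| (f) | consistent prefixes of array positions | $\mathsf{agm}$ | $O(b^3)$ |

### 5.1 Semijoin Algebra

**Lemma 5.1.** *On arrays of length $O(n)$, each operator of the semijoin algebra can be evaluated with work $O(n)$ and space $O(nb)$. The result is listed by an array of length $O(n)$.*

*Proof.* Selection and renaming act on single cells. For projection and union, project each cell or concatenate the arrays, and remove duplicates by Lemma 4.1. For $R\setminus S$, look up each tuple of $R$ in the tables for $S$. For $R\ltimes S$, do the same with the restrictions to the common attributes. ∎

Applying the lemma once per operator proves **Theorem 1.2(a)**.

### 5.2 Joining Digit by Digit

Consider constantly many relations $S_1,\dots,S_m$, and fix an order of all their attributes. An assignment to these attributes is a string in $[b]^d$, for a constant $d$, and a shorter string specifies the first digits of an assignment. A string $w$ is *consistent* if each $S_i$ has a tuple that agrees with $w$ on all digits that both specify.

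**Lemma 5.2.** *If the $S_i$ are listed by arrays of length $O(n)$ and at most $M$ strings of each length are consistent, then $S_1\Join\dots\Join S_m$ can be listed $\lambda$-compactly with work and space $O((\mathsf{IN}+n+M)^{1+\varepsilon})$.*

*Proof.* Write the tuples of each $S_i$ in the fixed attribute order and apply Lemma 4.1. A string $w$ is consistent exactly if, for each $i$, the digits of $w$ that belong to attributes of $S_i$ form a prefix of a tuple of $S_i$. One processor can test this.

Let $P_j$ be the set of consistent strings of length $j$. Prefixes of consistent strings are consistent, and $P_d$ is the join. We obtain $P_0$ by testing the empty string, and $P_d$ by Lemma 4.3 and (1). ∎

### 5.3 Acyclic and General Conjunctive Queries

Fix a decomposition of $q$ of width $\omega$, and let $J$ be the join of all atoms. For each node $v$, we compute a relation $S_v$ over $\chi(v)$ by brute force. Take at most $\omega$ atoms that cover $\chi(v)$, and use one processor for each combination of their cells. Keep the combinations that agree on common variables, and project them to $\chi(v)$. Then take the semijoin with every atom whose variables lie in $\chi(v)$.

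By Lemma 5.1, this takes work and space $O(\mathsf{IN}^\omega b)$ and yields arrays of length $O(\mathsf{IN}^\omega)$. Every tuple of $J$ restricts to a tuple of each $S_v$, and every atom is enforced in some bag. Hence the join of the $S_v$ is $J$.

**Lemma 5.3** ([Yan81, BG81]). *Any relations $S_v$ over the bags can be reduced by constantly many semijoins, without changing their join, so that the following holds. For every non-empty connected set $U$ of nodes, each tuple of $\Join_{u\in U}S_u$ extends to a tuple of the join of all $S_v$.*

*Proof.* Root the tree. Going bottom-up, replace each relation by its semijoins with the relations of its children. Then, going top-down, replace each relation by its semijoin with the relation of its parent. No step changes the join. After the first pass, each tuple of a parent has a partner in each child. The second pass preserves this and adds the converse.

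Now extend the given tuple to one adjacent node at a time. By connectedness, all previously assigned variables of the new bag lie in the neighbouring bag that was already treated. So any partner tuple gives an extension. ∎

In particular, the join is non-empty exactly if the reduced root relation is non-empty. This settles (b) and (c) for queries without free variables, so assume that $q$ has some.

*Proof of Theorem 1.2(b).* Let $\omega=\mathsf{ghw}(q)$, order the free variables arbitrarily, and let $P_j$ be the set of prefixes of length $j$ of answers. Clearly $|P_j|\le\mathsf{OUT}$.

To test a string $w$, make private copies of the $S_v$ and erase the tuples that contradict a digit of $w$. Then use Lemma 5.3 to decide whether the remaining join is non-empty. By Lemma 5.1, $W=O(\mathsf{IN}^\omega b)$ suffices. Apply Lemma 4.3 and (1) with $T=\mathsf{IN}^\omega\cdot\mathsf{OUT}$. ∎

*Proof of Theorem 1.2(c).* Take a free-connex decomposition of width $\omega=\mathsf{fghw}(q)$, with its set $U$, and reduce the $S_v$ by Lemma 5.3. Then $q(D)=\Join_{u\in U}S_u$.

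Enumerate $U$ as $u_1,u_2,\dots$ so that every initial segment is connected, and order the free variables by their first occurrence in $\chi(u_1),\chi(u_2),\dots$. We claim that every non-empty string $w$ that is consistent with the relations $S_u$, $u\in U$, is a prefix of an answer. Lemma 5.2, with $n=\mathsf{IN}^\omega$ and $M=\mathsf{OUT}$, then completes the proof.

Let $s$ be minimal such that all digits of $w$ belong to variables in $\chi(u_1)\cup\dots\cup\chi(u_s)$. By the choice of the order, $w$ fully specifies the variables of the first $s-1$ bags. By consistency, these values satisfy $S_{u_1},\dots,S_{u_{s-1}}$, and some tuple of $S_{u_s}$ agrees with $w$. Together they form a tuple of $S_{u_1}\Join\dots\Join S_{u_s}$ that begins with $w$. By Lemma 5.3 it extends to a tuple of $J$. ∎

### 5.4 Weakly Worst-Case Optimal Joins

*Proof of Theorem 1.2(d).* If some $R_i$ is empty, so is the result. Otherwise, fix any attribute order and a length $j$. Obtain $R_i'$ from $R_i$ by setting to zero every digit that is not among the first $j$ digits of an assignment. Then $|R_i'|\le|R_i|$. Each consistent string of length $j$, padded with zeros, belongs to $R_1'\Join\dots\Join R_m'$. By Proposition 3.1 there are at most $\mathsf{agm}$ such strings. Apply Lemma 5.2. ∎

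## 6 Query Evaluation in Other Settings

### 6.1 The General and the Attribute-Wise Ordered Setting

*Proof of Theorem 1.2(e).* Number the $O(\mathsf{IN})$ positions at which the input arrays can hold values. It suffices to replace each value by the number of one canonical occurrence. This puts us in the dictionary setting, and the occurrence can be consulted for output and for selections with constants.

In the general setting, take the first occurrence. It is found for all values by comparing all pairs of occurrences, with work $O(\mathsf{IN}^2)$.

In the attribute-wise ordered setting, every value appears in one of constantly many sorted columns. Take its first occurrence in the first such column that contains it. Lemma 4.2 finds these occurrences with total work and space $O(\mathsf{IN}\cdot b^2)=O(\mathsf{IN}^{1+\varepsilon})$. ∎

### 6.2 Join Queries in the Ordered Setting

In part (f), values have no digits. We use the digits of their positions in a sorted array instead.

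*Proof of Theorem 1.2(f).* Let $A_1,\dots,A_k$ be the common attribute order. We may assume that no $R_i$ is empty. Preprocess all arrays by Lemma 4.2.

We compute relations $L_j$ over $A_1,\dots,A_j$, where $L_0$ consists of the empty tuple. In stage $j$, let $I$ be the set of indices of the relations that contain $A_j$. For $t\in L_{j-1}$ and $i\in I$, put $V_i(t)=\pi_{A_j}(R_i\ltimes\{t\})$, and define
$$L_j=\Big\{(t,a): t\in L_{j-1},\ a\in\bigcap_{i\in I}V_i(t)\Big\}.$$
Then $L_k=q(D)$. Assume inductively that $L_{j-1}$ is listed $\lambda$-compactly and has at most $\mathsf{agm}$ tuples.

*Codes.* Fix some $g\in I$. For a value $a$, let $c_t(a)$ be the first position in the array of $R_g$ whose tuple is lexicographically at least $(t,a)$ on their common attributes. If there is none, let $c_t(a)=\mathsf{IN}$. The function $c_t$ is non-decreasing, and Lemma 4.2 evaluates it with work $O(b^2)$. For $a\in V_g(t)$, the tuple at position $c_t(a)$ has $A_j$-value $a$, so $a$ can be recovered from its code.

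Write codes with $d=e+1$ digits, most significant first. Let $P_0=L_{j-1}$. For $1\le h\le d$, let $P_h$ consist of the pairs $(t,w)\in L_{j-1}\times[b]^h$ such that each $V_i(t)$, $i\in I$, contains a value whose code $c_t$ begins with $w$.

*Tests.* The tuples of $R_i$ that agree with $t$ form a run in the sorted array, along which the codes of the $A_j$-values do not decrease. Search for the first tuple that is either greater than $t$ on their common attributes, or agrees with $t$ and has code at least $w0\cdots0$. This predicate is monotone. The condition for $i$ holds exactly if this tuple exists, agrees with $t$, and has a code beginning with $w$. Thus $W=O(b^3)$ suffices.

*Sizes.* For fixed $t$ and $h\ge1$, different strings $w$ need different witnesses in each $V_i(t)$. Therefore
$$|P_h|\le\sum_{t\in L_{j-1}}\min_{i\in I}|V_i(t)|\le\mathsf{agm}.$$
For the second inequality, obtain $R_i'$ from $R_i$ as follows. Project it to its attributes among $A_1,\dots,A_j$. If $i\in I$, replace the $A_j$-value of each tuple by its rank among the tuples with the same values on the earlier attributes. Fill the later attributes with $0$. Then $|R_i'|\le|R_i|$, and the join of all $R_i'$ contains $(t,r,0,\dots,0)$ whenever $t\in L_{j-1}$ and $1\le r\le\min_{i\in I}|V_i(t)|$. So Proposition 3.1 applies. The ranks occur only in this analysis and are never computed.

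Lemma 4.3 and (1), with $T=\mathsf{agm}+\mathsf{IN}$, now list $P_d$. For each $(t,w)\in P_d$, recover the value $a\in V_g(t)$ with code $w$. Keep $(t,a)$ if $a\in V_i(t)$ for all $i\in I$, which takes one search per relation. This produces each tuple of $L_j$ exactly once, so $|L_j|\le\mathsf{agm}$. A compaction ends the stage. ∎

## 7 Conclusion

The factor $T^\varepsilon$ in the bounds of [KSS26] is enough to try all values of a digit, for digits so large that a tuple has only constantly many. All partial answers can then be given the same resources, and unordered compaction is the only load balancing required. As in [KSS26], our bounds for the ordered setting assume sorted input. We have not addressed whether this assumption can be dropped.

## References

- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms* 3(3), 1992.
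- [AGM13] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4), 2013.
- [Ajt93] M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, DIMACS 13, 1993.
- [AKS87] M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. STOC 1987.
- [BDG07] G. Bagan, A. Durand, E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. CSL 2007.
- [BG81] P. Bernstein, N. Goodman. Power of natural semijoins. *SIAM J. Comput.* 10(4), 1981.
- [CIS25] F. Capelli, O. Irwin, S. Salvati. A simple algorithm for worst case optimal join and sampling. ICDT 2025. arXiv:2409.14094.
- [CW79] J. L. Carter, M. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18(2), 1979.
- [FFJS19] A. Fekete, B. Franks, H. Jordan, B. Scholz. Worst-case optimal radix triejoin. arXiv:1912.12747.
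- [GLS02] G. Gottlob, N. Leone, F. Scarcello. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.* 64(3), 2002.
- [GZ95] T. Goldberg, U. Zwick. Optimal deterministic approximate parallel prefix sums and their applications. ISTCS 1995.
- [Hag92] T. Hagerup. On a compaction theorem of Ragde. *Inf. Process. Lett.* 43(6), 1992.
- [KMR72] R. Karp, R. Miller, A. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. STOC 1972.
- [KSS26] J. Keppeler, T. Schwentick, C. Spinrath. Work-efficient query evaluation in constant time with PRAMs. *Log. Methods Comput. Sci.* 22(2:27), 2026. Preliminary version at ICDT 2023. arXiv:2301.08178.
- [MV91] Y. Matias, U. Vishkin. Converting high probability into nearly-constant time, with applications to parallel hashing. STOC 1991.
- [Nep70] V. Nepomnjaščiĭ. Rudimentary predicates and Turing calculations. *Soviet Math. Dokl.* 11, 1970.
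- [NRR13] H. Ngo, C. Ré, A. Rudra. Skew strikes back: new developments in the theory of join algorithms. *SIGMOD Record* 42(4), 2013.
- [Sip83] M. Sipser. A complexity theoretic approach to randomness. STOC 1983.
- [Vio09] E. Viola. On approximate majority and probabilistic time. *Comput. Complex.* 18(3), 2009.
- [Yan81] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

## Appendix A: Compaction without Prefix Sums

This appendix proves Proposition 2.1. Whether a placement of records is injective is easy to check. So we can try polynomially many placements in parallel and take the shortest valid one, without counting the records first. Probability is used only to show that a short placement is among those tried. A last step reduces the work from polynomial to $O(n^{1+\delta})$.

The ingredients are known. Hashing gives constant-time compaction with polynomial slack [Hag92], and treating a small overflow separately is familiar from randomised compaction [MV91]. Lemma A.2 combines Sipser's coding lemma [Sip83] with an expander walk [AKS87], whose steps form the small-bias set of [AGHP92]. Expander walks play a similar role in uniform approximate counting [Ajt93, Vio09]. The last step uses a tree of constant depth, as in [GZ95].

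### A.1 Two Tools

Throughout, $n$ is sufficiently large, since arrays of bounded length can be compacted sequentially. In Lemmas A.1–A.3, *polynomial cost* means constant time with work and space $n^{O(1)}$.

**Lemma A.1** (after [Nep70]). *A fixed function computable in logarithmic space can be evaluated on inputs of $(\log n)^{O(1)}$ bits at polynomial cost.*

*Proof.* Each output bit is computed by a machine whose configurations have $O(\log\log n)$ bits and which halts within $(\log n)^{O(1)}$ steps. Tabulate its successor function $\sigma$ on the given input, with halting configurations as fixed points.

Let $r=\lceil\sqrt{\log n}\,\rceil$. A sequence of $r+1$ configurations fits into one word. Trying all sequences and checking all their steps in parallel gives the table of $\sigma^r$. Constantly many repetitions give $\sigma^{r^2},\sigma^{r^3},\dots$ and reach the halting configuration. If $O(\log n)$ output bits are needed as one word, try all words and compare their bits. ∎

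Find a prime $p$ with $n\le p\le2n$ by exhaustive search. Let $\mathcal H$ be the family of the $p(p-1)$ maps $x\mapsto(ax+a')\bmod p$ with $a,a'\in[p]$ and $a\ne0$ [CW79]. For distinct $x,y\in[n]$ and uniform $h\in\mathcal H$, the pair $(h(x),h(y))$ is uniform among the pairs of distinct residues. Hence, for every $m\ge1$,
$$\Pr[h(x)\equiv h(y)\pmod m]\le\frac{\lceil p/m\rceil-1}{p-1}\le\frac1m.\tag{2}$$

### A.2 Compaction with Polynomial Work

A set $S\subseteq[n]$ is given by its characteristic vector. A *placement of length $s$* is an injection $S\to[s]$, together with the number $s$. The empty set gets length $0$, so the proofs assume $S\ne\emptyset$.

**Lemma A.2.** *A placement of length $O(|S|\log^2n)$ can be computed at polynomial cost.*

*Proof.* Let $\ell=\lceil\log|\mathcal H|\rceil=\Theta(\log n)$. A string $z\in\{0,1\}^\ell$, read as a number modulo $|\mathcal H|$, names a function $h_z\in\mathcal H$. Each function has at most two names.

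Suppose first that $k=|S|$ is known, and put $m=2\ell k$. Call $z$ *bad* for $x\in S$ if $h_z(x)\equiv h_z(y)\pmod m$ for some other $y\in S$. By (2), at most a fraction $2k/m=1/\ell$ of all strings is bad for $x$.

We look for strings $z_0,\dots,z_t$ such that, for each $x\in S$, some $z_i$ is not bad. Then $x$ can take position $im+(h_{z_i}(x)\bmod m)$ for the first such $i$. This is a placement of length $(t+1)m$. We choose $t=\lceil\ell/\lfloor\log(\ell/2)\rfloor\rceil\le\ell$, so the length is $O(k\log^2n)$.

Let $K$ be the field of characteristic $2$ with $\ell^2\le|K|<2\ell^2$. View its elements as bit vectors, and let $\langle\cdot,\cdot\rangle$ be the inner product modulo $2$. Consider the random walk $z_0,\dots,z_t$ with uniform $z_0$, in which each step picks uniform $\alpha,\beta\in K$ and adds the vector $(\langle\alpha^j,\beta\rangle)_{j\in[\ell]}$ modulo $2$.

The characters $z\mapsto(-1)^{\langle c,z\rangle}$ form an orthogonal eigenbasis of its transition matrix $A$. The eigenvalue for $c\in\{0,1\}^\ell$ is
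$$\mathbb E_{\alpha,\beta}\,(-1)^{\langle\sum_jc_j\alpha^j,\,\beta\rangle}=\Pr_\alpha\Big[\sum_jc_j\alpha^j=0\Big].$$
It is $1$ for $c=0$. Otherwise it is at most $\ell/|K|\le1/\ell$, since the polynomial has fewer than $\ell$ roots. Thus $\|A-E\|\le1/\ell$ in the spectral norm, where $E$ is the matrix with all entries $2^{-\ell}$.

Let $\Pi$ be the diagonal projection onto the strings that are bad for $x$. Then $\|\Pi E\Pi\|\le1/\ell$, and so $\|\Pi A\Pi\|\le2/\ell$. The probability that all of $z_0,\dots,z_t$ are bad for $x$ is therefore
$$2^{-\ell}\,\mathbf 1^{\mathsf T}(\Pi A\Pi)^t\,\mathbf 1\le(2/\ell)^t\le2^{-\ell}<1/n.$$
By the union bound, some walk serves all $x\in S$.

A walk is described by $\ell+2t\log|K|=O(\log n)$ bits. Its vertices are computable from this description in logarithmic space, because field elements have $O(\log\ell)$ bits. By Lemma A.1, we can try all walks and all $k\in\{1,\dots,n\}$ in parallel. Among the trials that place every element, we take one with the least $k$. ∎

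**Lemma A.3.** *A placement of length $(1+O(1/\log n))\,|S|$ can be computed at polynomial cost.*

*Proof.* Let $F=\lceil\log n\rceil^3$. We run the following trial for all $k\in\{1,\dots,n\}$ and $h\in\mathcal H$, with $m=\lceil k/F^2\rceil$, and return the shortest result.

1. Send each $x\in S$ to *slot* $h(x)\bmod mF^3$. Group the slots into $m$ *buckets* by their residues modulo $m$.
2. In each bucket, number the elements that are alone in their slots. A bucket has only $F^3$ slots, so Lemma A.1 applies.
3. Reserve $\lceil k/m\rceil$ positions per bucket, and give them to its first numbered elements.
4. Place all remaining elements behind these positions, using Lemma A.2.

Every trial yields a placement. Now let $k=|S|$ and let $h$ be uniform. Step 3 reserves at most $k+m-1\le k+k/F^2$ positions. An element remains for Step 4 only if it shares its slot or its bucket overflows.

By (2), the expected number of elements that share a slot is at most $k^2/(mF^3)\le k/F$.

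If bucket $i$ receives $k_i$ elements, at most $\sum_i|k_i-k/m|$ elements overflow. Again by (2),
$$\mathbb E\sum_i\Big(k_i-\frac km\Big)^2\le k+\frac{k(k-1)}m-\frac{k^2}m=\frac{k(m-1)}m.$$
By the Cauchy–Schwarz inequality, the expected overflow is at most $\sqrt{k(m-1)}\le k/F$.

So for some $h$, at most $2k/F$ elements remain. Step 4 then uses $O((k/F)\log^2n)=O(k/\log n)$ positions. ∎

### A.3 Reducing the Work

*Proof of Proposition 2.1.* Let $d$ be a constant, to be chosen below, and let $g=\lceil n^{1/d}\rceil$. View the cells as leaves of a $g$-ary tree of depth $d$, which has $O(n)$ nodes. Going bottom-up, we compute for each node a placement of the records below it. A leaf gets length $0$ or $1$.

Consider a node whose children have placements of lengths $s_0,\dots,s_{g-1}$, and let $s$ be their maximum. If $s=0$, the node gets length $0$. Otherwise, cut the range of each child into *pages* of $u=\lceil s/g^2\rceil$ positions, rounding up the last page. Each child has at most $g^2$ pages, so the pages form a subset of $[g]\times[g^2]$.

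Compute a placement $f$ of the pages by Lemma A.3, with $g^3$ in place of $n$. The record at position $y$ of child $i$ gets the new position
$$u\cdot f(i,\lfloor y/u\rfloor)+(y\bmod u).$$
Rounding adds at most $g(u-1)\le s/g$ positions, and $f$ loses a factor $1+O(1/\log g)$. The new length is therefore at most $(1+O(1/\log g))\sum_is_i$.

With $k$ records in total, the root gets length at most $(1+O(1/\log g))^d\,k$. For large $n$, this is at most $(1+\lambda)k$.

Each of the $d$ levels takes constant work per record and work and space $O(g^C)$ per node, where $C$ is an absolute constant. The total is $O(n^{1+C/d})$, so it suffices to choose $d\ge C/\delta$. ∎
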